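\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,charter}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\EFone}{$\mathrm{EF1}$}
\newcommand{\EFoo}{$\mathrm{EF}[1,1]$}
\DeclareMathOperator{\dist}{dist}

\title{How Much Rotation Does a Fair Repeated Matching Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a repeated matching, $n$ agents are matched to $n$ items in each of $T$ rounds, and the value of an item to an agent depends on how often she has had it. The standard route to fairness rotates every agent through every item. We ask how much of this rotation is necessary. Suppose that $n$ is a prime power, or that $n$ is arbitrary and the valuations are identical. For goods and every $T$, we prove that there is a repeated matching that is envy-free up to one item (\EFone) and in which {\em every agent uses at most three different items}. Two items do not suffice. Under the same assumption, there is also an \EFone\ repeated matching in which the agents change items {\em at most $4n-2$ times in total}, while $2n-2$ changes can be necessary. Both results extend to mixed items when one item is removed from each of the two compared bundles. The proofs are topological and do not give efficient algorithms.
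\end{abstract}

\section{Introduction}
Taking turns is a natural way to share indivisible resources. \citet{CN} formalize it through {\em repeated matchings}. There are $n$ agents, $n$ items and $T$ rounds, and each round assigns one item to each agent. What an agent gains from an item depends on the number of times she has already used it. Their motivating example is a group of research labs that share facilities, each of which takes time to learn.

Their algorithms for envy-freeness up to one item (\EFone) hand every agent at least $\lfloor T/n\rfloor$ copies of every item. There is a good reason for this. When values depend on history in an arbitrary way, bundles are hard to compare unless they are nearly the same. The resulting schedule, however, is demanding. Once $T\geq n$, every lab has to be trained on every facility, and there are at least $n(n-1)$ moves from one facility to another.

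We ask whether fairness really requires this. {\em How many different items must an agent use in a fair repeated matching, and how often must the agents change items?} One might expect history-dependent values to force a great deal of rotation. For a prime-power number of agents, and for any number of agents with identical valuations, we show that they force hardly more than a single valuable item does.

\subsection{Our Contribution}
Our positive results provide \EFoo\ repeated matchings, in which any envy disappears after removing one item from each of the two bundles. This notion applies to mixed items and implies \EFone\ for goods. Assume that $n$ is a prime power or that the valuations are identical. For every $T$, we prove the following.
\begin{itemize}
\item Some \EFoo\ repeated matching has every agent use at most three different items (Theorem~\ref{thm:items}).
\item Some \EFoo\ repeated matching has at most $4n-2$ switches in total, where a switch is one agent changing her item between two consecutive rounds (Theorem~\ref{thm:switches}).
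\end{itemize}
The two repeated matchings need not be the same. For $n\geq 3$, the first bound is optimal and the second is optimal within a factor of two, already for identical constant valuations (Theorem~\ref{thm:lower}). Pareto-optimality cannot be added to the first result, since together with \EFone\ it can force an agent to use all $n$ items (Theorem~\ref{thm:po}).

We do not settle non-identical valuations when $n$ is not a prime power. There, for goods, we obtain \EFone\ with three items per agent only by letting $O(n^{0.525})$ agents sit out in each round (Corollary~\ref{cor:idle}).

Both proofs place the $nT$ item copies on a line, divide the line without envy according to continuous proxies of the valuations, and round. The rounding has to give every agent exactly $T$ copies, lose no more than \EFone\ allows, and keep the structure of the division. For the first theorem, we use that bundles with three items lie in small triangles, on which a median is a safe proxy for all three vertices. For the second, we use divisions in which no two pieces interleave. We extract from them disjoint pools of copies, and show that whatever the agents select from their pools can be scheduled with few switches.

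\subsection{Related Work}
\EFone\ goes back to \citet{LMMS} and \citet{Budish}. For goods, \citet{CN} compute \EFone\ repeated matchings when the valuations are identical or $T\bmod n\in\{0,1,2,n-1\}$. Later work on repeated matchings considers maximin objectives \citep{LNT} and fairness after every round \citep{AS}.

The closest work is that of \citet{CDDS}. They prove that \EFoo\ allocations with balanced bundle sizes exist for arbitrary valuations if $n$ is a prime power or the valuations are identical. Applied to the $nT$ copies, this already gives \EFoo\ repeated matchings under our assumption, but with no bound on items or switches. Our contribution is these bounds. In Section~\ref{sec:switches}, we borrow their idea of comparing sets of $T-1$ copies from disjoint pools through virtual valuations. Earlier, \citet{DI} rounded necklace splittings. For prime-power $n$, their bundles differ in size by up to two and need two removals on each side. Rounding with only the loss allowed by \EFone\ is also the central difficulty for connected bundles on a path \citep{Bilo,Igarashi}, where sizes are unconstrained.

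With divisible time, repeated matchings resemble the multi-layered cakes of \citet{HIS}. For prime-power $n$, \citet{IM} obtain envy-freeness with $n-1$ cuts through all layers, which can mean $n(n-1)$ switches. For a single cake, \citet{KRS} use a theorem of \citet{JPZ} to show that $2n-2$ cuts suffice for an envy-free division into equal lengths, again for prime-power $n$. This gives fractional bundles with few items on average, but neither a bound for each agent nor a schedule.

The continuous part of our argument is assembled from known tools. These are the averaging trick of \citet{Gale}, the constraint method of \citet{BFZ}, which \citet{JPZ} brought to necklaces, convex equipartitions \citep{AHA,KHA,BZ}, and the recursion over prime factors of \citet{AAK} and \citet{AK}.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:line} provides the continuous divisions. We bound the number of items in Section~\ref{sec:items} and the number of switches in Section~\ref{sec:switches}. Section~\ref{sec:lower} contains the negative results and Section~\ref{sec:open} lists open problems.

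\section{Notation and Preliminaries}\label{sec:prelim}
An instance has $n\geq 2$ agents, $n$ items and $T$ rounds. Agents and items are both numbered by $[n]=\{1,\dots,n\}$. Agent $i$ has value $v_i(g,t)\in\R$ for her $t$-th use of item $g$. The items are {\em goods} if all these values are non-negative, and {\em mixed} if no sign is prescribed. The valuations are {\em identical} if they do not depend on $i$, and {\em constant} if they do not depend on $t$.

A {\em bundle} is a multiset of items, written as a vector $B\in\Z_{\geq0}^n$. We write $g\in B$ if $B_g>0$, and $e_g$ for a single copy of $g$. The value of $B$ to agent $i$ is
\[v_i(B)=\sum_{g\in[n]}\sum_{t=1}^{B_g}v_i(g,t).\]
Our proofs of Theorems~\ref{thm:items} and~\ref{thm:switches} use only that $v_i$ is a real function on bundles.

A {\em repeated matching} $A$ is a sequence of $T$ perfect matchings between agents and items, and $A_i$ is the bundle that agent $i$ collects. The bundles form the rows of a non-negative integer matrix with all row and column sums equal to $T$. Conversely, every such matrix comes from a repeated matching, because a regular bipartite multigraph decomposes into perfect matchings.

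\begin{definition}[\EFone\ and {\EFoo}]
A repeated matching of goods is \EFone\ if for all agents $i,j$ there is $h\in A_j$ with $v_i(A_i)\geq v_i(A_j-e_h)$. A repeated matching of mixed items is \EFoo\ if for all agents $i,j$ there are $g\in A_i$ and $h\in A_j$ with
\[v_i(A_i-e_g)\geq v_i(A_j-e_h).\]
\end{definition}

The second notion is due to \citet{SHS}, who remove at most one item from each bundle. We use the slightly stronger form that removes exactly one. For goods, it implies \EFone. For constant valuations, it also implies the swap envy-freeness of \citet{CN}: if $i$ likes $g$ at least as much as $h$, she has no envy, and otherwise exchanging the two copies removes her envy.

\begin{definition}[usage and switches]
Agent $i$ {\em uses} item $g$ if $g\in A_i$. A {\em switch} is a pair $(i,t)$ with $t<T$ such that agent $i$ gets different items in rounds $t$ and $t+1$.
\end{definition}

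For $T=1$, every matching is \EFoo\ and has no switches. We assume $T\geq2$ from now on.

\section{Dividing a Line of Copies}\label{sec:line}
Let $L=[0,nT)$, and let item $g$ occupy the segment $L_g=[(g-1)T,gT)$. A {\em piece} is a finite union of intervals of the form $[a,b)$. We write $|X|$ for the length of a piece $X$, and say that $X$ {\em meets} item $g$ if it intersects $L_g$. The pieces in $L$ form a metric space $\B$ with distance $|X\triangle Y|$. Balls in $\B$ are path-connected, as the path $s\mapsto(Y\cap[0,s))\cup(X\cap[s,nT))$ from $X$ to $Y$ shows.

Two disjoint pieces {\em cross} if there are points $s_1<s_2<s_3<s_4$ with $s_1,s_3$ in one and $s_2,s_4$ in the other. A partition is {\em non-crossing} if no two of its pieces cross.

\begin{proposition}\label{prop:line}
Let $u_1,\dots,u_n:\B\to\R$ be continuous. Suppose that $n$ is a prime power or that $u_1=\dots=u_n$. For each of the following two properties, there is a partition of $L$ into pieces $X_1,\dots,X_n$ of length $T$ that has the property and satisfies $u_i(X_i)\geq u_i(X_j)$ for all $i,j$.
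\begin{enumerate}
\item[(a)] Every piece meets at most three items.
\item[(b)] The partition is non-crossing.
\end{enumerate}
\end{proposition}

Before the proof, we record three facts about a non-crossing partition of an interval into $q$ non-empty pieces. A {\em gap} of a piece is the space between two of its consecutive maximal intervals.

First, every gap of a piece $X$ is a union of whole pieces, since a piece with points both inside and outside the gap would cross $X$. Second, the partition has at most $2q-1$ maximal intervals. Indeed, every gap starts at the leftmost point of some piece other than the first, and different gaps start at different points, so there are at most $q-1$ gaps. Third, the non-crossing partitions into $q$ pieces of equal length form a compact set. This is because there are finitely many patterns of intervals, and the interval lengths for each pattern range over a polytope.

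\subsection{Two Splitting Schemes}
For a piece $X\in\B$ and a piece $Z\subseteq[0,1)$, glue the intervals of $X$ together in order and rescale the result to $[0,1)$. Let $X[Z]$ be the part of $X$ that corresponds to $Z$; it is empty if $X$ is. Then $|X[Z]|=|X|\,|Z|$.

The piece $X[Z]$ is continuous in $(X,Z)$. To see this, note that $|X[Z]\triangle X[Z']|=|X|\,|Z\triangle Z'|$. Moreover, $|X[Z]\triangle X'[Z]|\leq3|X\triangle X'|$ when $Z=[0,z)$, and every $Z$ is a symmetric difference of finitely many such prefixes.

Let $q=p^a$ with $p$ prime, and let $W=\{w\in\R^q:\sum_jw_j=0\}$. Permutations of $[q]$ act on $W$ by permuting coordinates. We use two known results.

\begin{theorem}\label{thm:BU}
In each of the following cases, $E$ is a finite cell complex of dimension $k(q-1)$ with a free action of $\Gamma$, and every continuous $\Gamma$-equivariant map $E\to W^k$ has a zero.
\begin{enumerate}
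\item[(a)] {\em\citep{Vol}} Here $k=3$, the group $\Gamma=(\Z_p)^a$ is identified with $[q]$ and acts by translation, and $E$ is the join of $3(q-1)+1$ copies of $\Gamma$.
\item[(b)] {\em\citep{BZ}} Here $k=1$, $\Gamma$ is the symmetric group on $[q]$, and $E$ is a suitable invariant subspace of the space of $q$-tuples of distinct points in $\R^2$.
\end{enumerate}
\end{theorem}

In each case we define a {\em scheme}. It assigns to every $z\in E$ a partition $Z_1(z),\dots,Z_q(z)$ of $[0,1)$, continuously and equivariantly. It also has $k-1$ continuous {\em side functions} on $\B$, which may depend on an integer $m\geq1$. The {\em split} of a piece $X$ by $z$ consists of the pieces $X[Z_1(z)],\dots,X[Z_q(z)]$. It is {\em balanced} if each side function takes the same value on all of them.

\paragraph{Scheme (a).} A point of the join is a list of $3(q-1)+1$ non-negative weights with sum $1$, in which each positive weight has a label from $[q]$. Cut $[0,1)$ into consecutive intervals with these lengths, and let $Z_j(z)$ be the union of those labelled $j$. The first side function is $|X|$. The second is the length of $X$ outside the $m+2$ segments $L_g$ in which $X$ is longest (zero if $m+2\geq n$). It vanishes exactly when $X$ meets at most $m+2$ items.

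\paragraph{Scheme (b).} There are no side functions. For $z=((a_1,b_1),\dots,(a_q,b_q))$, let $p_j(s)=a_js^2+b_js$. Given $w\in W$, assign each $s\in[0,1)$ to the index $j$ that maximizes $p_j(s)+w_j$. Any two of these functions differ by a non-constant polynomial of degree at most two. So there are finitely many ties, which we resolve to make the intervals half-open, and the partition is non-crossing. The convex function
\[w\mapsto\int_0^1\max_j\,(p_j(s)+w_j)\,ds\]
tends to infinity with $\|w\|$ on $W$, and its partial derivatives are the lengths of the parts. At a minimizer over $W$, all parts therefore have length $1/q$. We take these parts as $Z_1(z),\dots,Z_q(z)$.

This partition is the unique maximizer of $\sum_j\int_{Z_j}p_j$ among partitions into pieces of length $1/q$, since adding the constants $w_j$ does not change that objective. Uniqueness gives equivariance. Together with the compactness noted above, it also gives continuity.

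\begin{lemma}\label{lem:structure}
Let $n=q_1\cdots q_r$ be a product of prime powers, and fix one of the two schemes. Start from $L$ and, for $\ell=r,\dots,1$, replace every current piece by a balanced split with parameters $q=q_\ell$ and $m=q_1\cdots q_{\ell-1}$. The final $n$ pieces have length $T$ and the corresponding property of Proposition~\ref{prop:line}.
\end{lemma}

\begin{proof}
In both schemes, a balanced split has pieces of equal length. In scheme (b), splitting one piece of a non-crossing partition in a non-crossing way creates no crossing.

In scheme (a), we claim that a piece of length $mT$ in the process meets at most $m+2$ items. This holds for $L$. Suppose that $X$ has length $qmT$ and meets at most $qm+2$ items. Each of the at most $3(q-1)$ cuts increases the number of incidences between pieces and items by at most one. So the $q$ new pieces have at most
\[qm+2+3(q-1)<q(m+3)\]
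incidences, and one of them meets at most $m+2$ items. The second side function vanishes on that piece, and hence on all of them. The case $m=1$ gives property (a).
\end{proof}

\subsection{A Prime-Power Number of Agents}
\begin{proof}[Proof of Proposition~\ref{prop:line} for prime-power $n$]
Take the appropriate scheme with $q=n$ and $m=1$, and write $X_j(z)=L[Z_j(z)]$. For $\epsilon>0$, let $\alpha_{ij}(z)$ be proportional to
\[\max\Big\{0,\ \epsilon+u_i(X_j(z))-\max_{j'}u_i(X_{j'}(z))\Big\},\]
with every row of $\alpha(z)$ scaled to have sum $1$. The column sums of $\alpha(z)$, and the values of each side function on the $n$ pieces, give $k$ vectors in $\R^n$. Projecting them orthogonally to $W$ defines an equivariant map $E\to W^k$.

At a zero of this map, the split is balanced and $\alpha(z)$ is doubly stochastic. Its positive entries then contain a perfect matching, which gives every agent a piece within $\epsilon$ of her best one. Let $\epsilon\to0$ along a sequence on which this matching is fixed and $z$ converges. The limit split is balanced and envy-free, and Lemma~\ref{lem:structure} applies.
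\end{proof}

\subsection{Identical Valuations}
We follow the recursion of \citet{AAK}. It needs a one-parameter version of Theorem~\ref{thm:BU}, whose standard proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:cylinder}
In either case of Theorem~\ref{thm:BU}, let $f:E\times[0,1]\to W^k$ be continuous and equivariant. Let $h:E\times[0,1]\to\R$ be continuous and invariant, with $h(\cdot,0)<0<h(\cdot,1)$. Then $f$ and $h$ have a common zero.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:line} for $u_1=\dots=u_n=u$]
After an increasing transformation, $u$ takes values in $(-1,1)$. Write $n=q_1\cdots q_r$ as a product of primes and fix the scheme. We construct continuous functions $\varphi_0,\dots,\varphi_r$ on $\B\times[-1,1]$ that are negative on the {\em bottom} $\B\times\{-1\}$ and positive on the {\em top} $\B\times\{1\}$. Start with $\varphi_0(X,y)=y-u(X)$.

Given $\varphi_{\ell-1}$, consider splits with parameters $q=q_\ell$ and $m=q_1\cdots q_{\ell-1}$. Let $Q$ be the set of pairs $(X,y)$ such that $X$ has a balanced split $Y_1,\dots,Y_q$ with $\varphi_{\ell-1}(Y_j,y)=0$ for all $j$. The set $Q$ is closed because $E$ is compact, and it avoids the bottom and the top.

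We claim that $Q$ meets every path $(X(s),y(s))$ from the bottom to the top. For $(z,s)\in E\times[0,1]$, evaluate the side functions and $\varphi_{\ell-1}(\cdot,y(s))$ on the split of $X(s)$ by $z$. Let $f(z,s)$ consist of the projections of these $k$ vectors to $W$, and let $h(z,s)$ be the sum of the $q$ values of $\varphi_{\ell-1}$. Lemma~\ref{lem:cylinder} gives a common zero. There the split is balanced, and the values of $\varphi_{\ell-1}$ are equal and sum to zero. This proves the claim.

The path components of the complement of $Q$ are open. Define $\varphi_\ell$ as $-\dist(\cdot,Q)$ on those that meet the bottom, and as $\dist(\cdot,Q)$ elsewhere. This function is continuous, has the required signs by the claim, and has zero set $Q$.

Finally, choose $y$ with $\varphi_r(L,y)=0$. Unwinding the definitions gives balanced splits as in Lemma~\ref{lem:structure} whose final pieces all satisfy $u(X_j)=y$.
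\end{proof}

\section{Three Items per Agent}\label{sec:items}
We start with an example. Let $T=n$, and suppose that only item $n$ has any value. Give agent $i$ item $n$ in round $i$, item $i-1$ in all earlier rounds, and item $i$ in all later rounds. Nobody is envious, nobody uses more than three items, and there are $2n-2$ switches. Our first main result shows that complicated valuations need no more items than this.

\begin{theorem}\label{thm:items}
Consider an instance with mixed items in which $n$ is a prime power or the valuations are identical. There is an \EFoo\ repeated matching in which every agent uses at most three items. For goods, it is \EFone.
\end{theorem}

For $n=2$, the bound is vacuous and existence follows from Theorem~\ref{thm:switches}, whose proof is independent. So let $n\geq3$. Let $D$ be the set of vectors in $\R^n_{\geq0}$ with sum $T$ and at most three non-zero coordinates.

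Take a set $H$ of three items and a bundle $b$ of size $T-1$ or $T-2$ that contains only items of $H$. They define the {\em cell}
\[C=\{x\in D:\ b_g\leq x_g\leq b_g+1\text{ for }g\in H,\ \ x_g=0\text{ for }g\notin H\}.\]
The cells cover $D$. For non-integral $x$, we can take $b=\lfloor x\rfloor$, since at most three fractional parts sum to $1$ or $2$. For integral $x$, we can take $b=x-e_g$ with $g\in x$. Define the value of the cell to agent $i$ as
\[\nu_i(C)=\begin{cases}v_i(b)&\text{if $b$ has size $T-1$,}\\ \text{the median of the three numbers }v_i(b+e_g),\ g\in H,&\text{if $b$ has size $T-2$.}\end{cases}\]
The next lemma says that this value is a safe proxy, however a point of the cell is rounded.

\begin{lemma}\label{lem:median}
For every agent $i$ and every integral point $B$ of a cell $C$, there are $g,h\in B$ with $v_i(B-e_g)\geq\nu_i(C)\geq v_i(B-e_h)$.
\end{lemma}

\begin{proof}
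If $b$ has size $T-1$, then $B=b+e_g$ for some $g$, and we take $h=g$. Otherwise, $B=b+e_g+e_h$ for distinct $g,h\in H$. Then $v_i(B-e_g)$ and $v_i(B-e_h)$ are two of the three numbers whose median is $\nu_i(C)$. The larger is at least the median and the smaller is at most the median.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:items}]
For a piece $X$, let $x(X)=(|X\cap L_g|)_{g\in[n]}$. For $\epsilon>0$, let $u_i(X)$ be the weighted average of the numbers $\nu_i(C)$, where cell $C$ has weight
\[\max\{0,\ \epsilon+\dist(x(X),D)-\dist(x(X),C)\}.\]
A nearest cell has positive weight, so $u_i$ is well defined and continuous. These functions are identical when the valuations are. If $x(X)\in D$, only cells within distance $\epsilon$ of $x(X)$ have positive weight.

Take a partition from Proposition~\ref{prop:line}(a) and let $x_i=x(X_i)\in D$. For all $i,j$, the inequality $u_i(X_i)\geq u_i(X_j)$ yields cells $C_{ij}$ and $C'_{ij}$, within distance $\epsilon$ of $x_i$ and $x_j$ respectively, such that $\nu_i(C_{ij})\geq\nu_i(C'_{ij})$. There are finitely many cells. So we can let $\epsilon\to0$ along a sequence on which all these cells are fixed and the vectors $x_i$ converge. In the limit, $x_i\in C_{ij}$ and $x_j\in C'_{ij}$, and the matrix with rows $x_1,\dots,x_n$ has all row and column sums equal to $T$.

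By the integrality of network flows, we can round each entry to its floor or ceiling while keeping all row and column sums. The rounded rows $A_1,\dots,A_n$ are the bundles of a repeated matching. Zero entries stay zero, so every agent uses at most three items. Cells are defined by integer bounds, so $A_i$ lies in every cell that contains $x_i$. By Lemma~\ref{lem:median}, there are $g\in A_i$ and $h\in A_j$ with
\[v_i(A_i-e_g)\geq\nu_i(C_{ij})\geq\nu_i(C'_{ij})\geq v_i(A_j-e_h).\qedhere\]
\end{proof}

For the remaining instances with goods, the theorem gives a schedule with few idle agents.

\begin{corollary}\label{cor:idle}
Every instance with goods has a sequence of $T$ partial matchings, each leaving $O(n^{0.525})$ agents unmatched, such that every agent uses at most three items and any envy disappears after removing one item from the envied bundle.
\end{corollary}

\begin{proof}
There is a prime $q\geq n$ with $q-n=O(n^{0.525})$ \citep{BHP}. Add $q-n$ dummy agents and $q-n$ worthless items, apply Theorem~\ref{thm:items}, and delete the additions.
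\end{proof}

\section{A Linear Number of Switches}\label{sec:switches}
Theorem~\ref{thm:items} says nothing about the order of the rounds, and an agent may move between her three items many times. We now control the schedule itself.

\begin{theorem}\label{thm:switches}
Consider an instance with mixed items in which $n$ is a prime power or the valuations are identical. There is an \EFoo\ repeated matching with at most $4n-2$ switches. For goods, it is \EFone.
\end{theorem}

We use a non-crossing partition. A piece may now meet many items, so Lemma~\ref{lem:median} is of no help. Instead, each piece determines a pool of copies, each agent selects $T-1$ or $T$ copies from her pool, and the selections are then scheduled.

\subsection{From Pieces to Pools}
Number the copies by $c\in[nT]$, where $c$ is a copy of item $\lceil c/T\rceil$. A set of copies is valued as the bundle it represents. The {\em window} of copy $c$ is $K_c=[c-\frac23,c-\frac13)$. For a piece $X$, let $\omega_c(X)$ be the smallest of three lengths: that of $X$ to the left of $K_c$, inside $K_c$, and to the right of $K_c$. This is continuous in $X$. The {\em pool} of $X$ is
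\[P(X)=\{c\in[nT]:\omega_c(X)>0\}.\]

\begin{lemma}\label{lem:pools}
In a non-crossing partition of $L$ into pieces of length $T$, the pools are pairwise disjoint and each has at least $T-1$ copies. Moreover, every piece contains a multiple of $T$.
\end{lemma}

\begin{proof}
Suppose that $c\in P(X)\cap P(X')$ for two different pieces. Take $s\in X\cap K_c$ and $s'\in X'\cap K_c$, say with $s<s'$. A point of $X'$ to the left of $K_c$, the points $s$ and $s'$, and a point of $X$ to the right of $K_c$ form a crossing. Hence the pools are disjoint.

Let $[a_1,b_1),\dots,[a_r,b_r)$ be the maximal intervals of a piece $X$, from left to right. Each gap is a union of whole pieces, so $a_{\ell+1}\equiv b_\ell\pmod T$. Since $|X|=T$, reduction modulo $T$ maps $X$ bijectively onto $[0,T)$, and $b_r\equiv a_1\pmod T$. In particular, $X$ contains a multiple of $T$.

It also follows that, for each $t\in[T]$, the piece $X$ has positive length in some window $K_c$ with $c\equiv t\pmod T$. If this $c$ is not in $P(X)$, then $a_1$ or $b_r$ lies in the closure of $K_c$. In both cases, the residue of $a_1$ modulo $T$ lies in $[t-\frac23,t-\frac13]$. This happens for at most one $t$, so $|P(X)|\geq T-1$.
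\end{proof}

\subsection{From Pools to Bundles}
Let $\mathcal U=\{X\in\B:|P(X)|\geq T-1\}$. The next lemma is a version of the selection property of the virtual valuations of \citet{CDDS}. We give a direct construction, in which a piece offers a menu that every agent values by her favorite option.

\begin{lemma}\label{lem:menu}
There are continuous functions $u_1,\dots,u_n:\mathcal U\to\R$, identical if the valuations are, with the following property. For every $X\in\mathcal U$ and agent $i$, there is a set $S\subseteq P(X)$ of $T-1$ or $T$ copies such that every bundle $B$ of size $T$ that contains $S$ satisfies
\[\max_{g\in B}v_i(B-e_g)\geq u_i(X)\qquad\text{and}\qquad\min_{g\in B}v_j(B-e_g)\leq u_j(X)\quad\text{for all agents }j.\]
\end{lemma}

\begin{proof}
Let $J$ be the graph whose vertices are the sets of $T-1$ copies, with two sets adjacent if they differ by exchanging one copy. Regard $J$ as a compact space in which each edge is a segment of points $\xi=(1-s)F+sF'$. Extend every $v_j$ linearly along the edges.

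For $X\in\mathcal U$, define a cost in $(0,\infty]$ at the vertices and at the interior points of the edges by
\[\kappa(X,F)=\sum_{c\in F}\frac1{\omega_c(X)},\qquad \kappa(X,\xi)=(1-s)\kappa(X,F)+s\,\kappa(X,F')+\frac{s(1-s)}T.\]
A point has finite cost exactly when all copies involved in it belong to $P(X)$. The cost is continuous in $X$ for fixed $\xi$, and jointly lower semicontinuous in $(X,\xi)$. The minimum $\kappa^*(X)=\min_F\kappa(X,F)$ is finite and continuous on $\mathcal U$. Define the {\em menu} and its values by
\[M(X)=\{\xi\in J:\kappa(X,\xi)\leq\kappa^*(X)+1\},\qquad u_j(X)=\max_{\xi\in M(X)}v_j(\xi).\]
The menus are non-empty and $M$ has a closed graph. So the maximum is attained and $u_j$ is upper semicontinuous.

For lower semicontinuity, note that a point of cost strictly below $\kappa^*(X)+1$ stays in the menu when $X$ changes slightly. It thus suffices to show that every point $\xi$ of cost exactly $\kappa^*(X)+1$ is a limit of cheaper points. If $\xi$ is interior to an edge, this holds because the cost is strictly concave along that edge. If $\xi$ is a vertex $F$, take a cheapest vertex $F^*$ and pair the copies of $F\setminus F^*$ with those of $F^*\setminus F$. There are at most $T-1$ pairs, and their cost differences sum to $1$. So some exchange leads to a neighbor $F'$ that is cheaper by at least $1/(T-1)$. Moving a fraction $s>0$ of the way to $F'$ changes the cost by at most $-s/(T-1)+s/T<0$. Hence $u_j$ is continuous.

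Finally, let $\xi$ maximize $v_i$ over $M(X)$. Then $v_j(\xi)\leq u_j(X)$ for all $j$, with equality for $j=i$. If $\xi$ is a vertex $F$, take $S=F$. Removing the additional copy from $B$ leaves $F$, which proves both inequalities. If $\xi$ is interior to the edge $FF'$, take $S=F\cup F'$, which has $T$ copies. Both $F$ and $F'$ arise from $B$ by removing one copy, and $v_j(\xi)$ lies between $v_j(F)$ and $v_j(F')$ for every $j$. Again, both inequalities follow.
\end{proof}

\subsection{From Bundles to a Schedule}
It is tempting to use copy $c$ in round $c$ modulo $T$. This fails because an agent may select two copies with the same residue. We repair it by renumbering the selected copies before wrapping them around the rounds, in the manner of \citet{McN}.

\begin{lemma}\label{lem:schedule}
Let $X_1,\dots,X_n$ be a non-crossing partition of $L$ into pieces of length $T$, and let $S_i\subseteq P(X_i)$ have $T-1$ or $T$ copies for every $i$. There is a repeated matching with at most $4n-2$ switches in which every bundle $A_i$ contains $S_i$.
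\end{lemma}

\begin{proof}
We place $T$ {\em marks} in each piece $X_i$. For every $c\in S_i$, mark a point of $X_i\cap K_c$ and label it with item $\lceil c/T\rceil$. If $|S_i|=T-1$, also place a {\em blank} mark at a multiple of $T$ in $X_i$, which exists by Lemma~\ref{lem:pools}. Number all $nT$ marks from left to right, and assign mark $\ell$ to the round congruent to $\ell$ modulo $T$.

Consider two consecutive marks of agent $i$. Since the partition is non-crossing, any other agent has either none or all $T$ of her marks between them. So the two marks are assigned to cyclically consecutive rounds, and agent $i$ has exactly one mark in each round.

Next, consider the marks labelled $g$. There are at most $T$ of them, because the pools are disjoint. They are numbered consecutively, because the only other possible mark in $L_g$ is a blank one at its left endpoint. Hence they are assigned to different rounds.

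In each round, give every agent with a labelled mark the item on her label. These items are distinct. Match the agents with blank marks to the remaining items arbitrarily. This is a repeated matching in which $A_i$ contains $S_i$.

It remains to count switches. Let $d_i$ be the number of items that $X_i$ meets. From left to right, the marks of agent $i$ form at most $d_i$ runs with equal labels and at most one blank, which interrupts no run. Her schedule is a cyclic shift of this sequence, so she has at most $d_i+1$ switches. The partition has at most $2n-1$ maximal intervals and there are $n-1$ boundaries between items. Therefore $\sum_id_i\leq3n-2$, and there are at most $4n-2$ switches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switches}]
The pieces that occur in non-crossing partitions of $L$ into pieces of length $T$ form a compact set. By Lemma~\ref{lem:pools}, it is contained in $\mathcal U$. Restrict the functions of Lemma~\ref{lem:menu} to this set and extend them continuously to $\B$ by the Tietze theorem, using the same extension for identical functions.

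Take a partition $X_1,\dots,X_n$ from Proposition~\ref{prop:line}(b). Let $S_i$ be the set that Lemma~\ref{lem:menu} provides for piece $X_i$ and agent $i$, and let $A$ be the repeated matching of Lemma~\ref{lem:schedule}. For all agents $i,j$,
\[\max_{g\in A_i}v_i(A_i-e_g)\geq u_i(X_i)\geq u_i(X_j)\geq\min_{h\in A_j}v_i(A_j-e_h).\]
Thus $A$ is \EFoo.
\end{proof}

\section{Can the Bounds Be Improved?}\label{sec:lower}
A single valuable item already shows that Theorem~\ref{thm:items} is tight, and that Theorem~\ref{thm:switches} is tight within a factor of two.

\begin{theorem}\label{thm:lower}
Let $n\geq3$ and let $T$ be a multiple of $n$. There is an instance with goods and identical constant valuations in which every \EFone\ repeated matching has an agent who uses at least three items, and has at least $2n-2$ switches.
\end{theorem}

\begin{proof}
Let item $n$ have value $1$ and all other items value $0$. Under \EFone, the agents' numbers of copies of item $n$ differ by at most one, so they all equal $T/n$. If every agent used at most two items, each would hold $T-T/n>T/2$ copies of a single worthless item. This needs $n$ different worthless items, but there are only $n-1$. Also, item $n$ visits all agents, so it changes hands at least $n-1$ times. Each handover is a switch for two agents.
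\end{proof}

Fair allocations are often found by maximizing a welfare function or by computing a market equilibrium. The next result rules out any proof of Theorem~\ref{thm:items} that also yields Pareto-optimality. A repeated matching is {\em Pareto-optimal} if no other one makes some agent better off and no agent worse off.

\begin{theorem}\label{thm:po}
For all $T\geq n$, there is an instance with goods and constant valuations in which any repeated matching that is \EFone\ and Pareto-optimal has an agent who uses all $n$ items.
\end{theorem}

\begin{proof}
Every agent values item $n$ at $1$, each agent $i<n$ values item $i$ at $1/(2T)$, and all other values are $0$. Under \EFone, every agent uses item $n$. Otherwise, she has value at most $1/2$ while some other agent holds two copies of it.

So for each $i<n$, a copy of item $i$ is held by some agent $j\neq i$. If agent $i$ used an item other than $i$ and $n$, exchanging a copy of it for that copy of item $i$ would help $i$ and not hurt $j$. By Pareto-optimality, every agent $i<n$ therefore uses only items $i$ and $n$. Hence $j=n$ for every $i<n$, and agent $n$ uses all items.
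\end{proof}

\section{Open Problems}\label{sec:open}
The main case left open is that of non-identical valuations when $n$ is not a prime power. Do three items per agent suffice for six agents, and does some constant suffice for all $n$? It would also be good to combine our two guarantees. Under our assumption, is there always an \EFone\ repeated matching in which each individual agent switches a constant number of times? For the total number of switches, the worst case lies between $2n-2$ and $4n-2$. Finally, can the repeated matchings of Theorems~\ref{thm:items} and~\ref{thm:switches} be computed in polynomial time, at least for identical valuations?

\appendix
\section{Proof of Lemma~\ref{lem:cylinder}}\label{app}
Let $d=k(q-1)$. Equivariant maps $E\to W^k$ are the sections of the rank-$d$ vector bundle $E\times_\Gamma W^k$ over the $d$-dimensional complex $E/\Gamma$. We use cohomology with integer coefficients twisted by the orientation of this bundle. Since rank and dimension agree, the Euler class is the only obstruction to a section without zeros. (For $d=1$, this holds because the class reduces modulo $2$ to the first Stiefel--Whitney class.) By Theorem~\ref{thm:BU}, the Euler class is therefore non-zero. So is its pullback $\eta\in H^d(Y)$ to the cylinder $Y=(E/\Gamma)\times[0,1]$.

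Suppose that $f$ and $h$ have no common zero. The zero set of the section $f$ in $Y$ then splits into disjoint closed sets $N_-$ and $N_+$, on which $h$ is negative and positive, respectively. The open sets $U_\pm=Y\setminus N_\pm$ cover $Y$. The section has no zero on $U_-\cap U_+$, so $\eta$ comes from $H^d(Y,U_-\cap U_+)$. By the relative Mayer--Vietoris sequence, this group is $H^d(Y,U_-)\oplus H^d(Y,U_+)$. Hence $\eta=\eta_-+\eta_+$, where $\eta_\pm\in H^d(Y)$ vanishes on $U_\pm$.

Now $U_-$ contains the end $(E/\Gamma)\times\{1\}$ of the cylinder, and $U_+$ contains the end $(E/\Gamma)\times\{0\}$. Restriction to either end is an isomorphism in cohomology. Thus $\eta_-=\eta_+=0$, which contradicts $\eta\neq0$.\qed

\end{document}
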